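# Evolutionarily stable turn taking among memory-one strategies in the iterated crowdsourcing dilemma game

Claude

*Autonomous unpublished manuscript*

Competitors who crowdsource a task expose themselves to sabotage. Oishi et al. searched the 4096 deterministic reactive strategies of the iterated crowdsourcing dilemma game. When attacks are cheap and do little damage, every evolutionarily stable strategy (ESS) among these attacks in almost every round. We construct a turn-taking strategy that randomizes and remembers one more bit, namely whether the player itself attacked in the last round. At every point of the dilemma region, for sufficiently rare errors, it is a Nash equilibrium and an ESS among all stochastic memory-one strategies. Its payoff tends to the social optimum as errors vanish. We also prove that neither addition suffices alone if attacks are cheap enough and errors are rare. In that case, deterministic memory-one Nash equilibria attack almost always, and so do stochastic reactive ESSs that are Nash equilibria. Mutants with longer finite memory can invade the turn-taking strategy, but only if they are nearly optimal themselves.

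---

In the crowdsourcing dilemma game, two firms compete for a prize. Each can improve its solution by crowdsourcing, and each can pay to attack a rival that crowdsources [1]. Attacks only move the prize from one firm to the other, so their cost is a pure loss to the pair. Oishi, Cebrian, Abeliuk, and Masuda [2] asked whether repetition removes this loss. Among deterministic reactive strategies with rare errors, they found one ESS that does so. However, it is unstable in more than half of the parameter region where the dilemma arises. Later work has deterred attacks by adding a platform that rates the players and varies their rewards [3].

The known remedies for the noisy prisoner's dilemma suggest that players acting on their own would need much more memory. Contrite strategies track who is in good standing, which can depend on the distant past [4]. All-or-none strategies need a longer memory as the gain from cooperation shrinks [5]. Randomization looks unpromising, because the memory-one ESSs identified for that game are deterministic apart from errors [6].

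Here we show that one round of memory is enough in the crowdsourcing dilemma, provided that the players take turns. The idea of alternating, with independent randomization to decide who starts, is not new. Lau and Mui [7] established it as a subgame-perfect equilibrium of discounted $2\times2$ games; see also Ref. [8]. Alternation under noise has been studied by simulation [9,10], and Nowak [10] observed that a memory-one alternator is a Nash equilibrium of snowdrift games. Our contribution is a rule of this type that also deters sabotage, together with a proof of its evolutionary stability under errors. Stability does not follow from the Nash property, because the rule has a three-dimensional family of memory-one best replies. We then give two lower bounds on the complexity of strategies that can do the same.

## Results

### Model

We use the game of Ref. [2]. In each round, a player intends one of the actions CA, CN, SA, and SN. The first letter says whether the player crowdsources (C) or works in-house (S). The second says whether the player attacks (A) or does not attack (N) an opponent who crowdsources. Each letter is flipped independently with probability $\epsilon>0$ before it is executed.

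If the opponent works in-house, the second letter has no effect and is recorded as ∗. We call the resulting pair of realized actions the *outcome*, and list the focal player first. There are nine outcomes.

An attack costs $q\in(0,1)$ and inflicts damage $d\in(0,1)$. We set
$$c=\tfrac12-d,\qquad g=d-\tfrac12d^2,$$
and subtract $1/2$ from all payoffs of Ref. [2]. Table 1 gives the resulting payoffs.

**Table 1.** Payoff of the focal player, and the action that the turn-taking strategy $T$ intends in the next round.

| Outcome | Payoff | Status | Next action of $T$ |
|---|---|---|---|
| (SN, C∗) | $-1/2$ | holder | CA |
| (C∗, SA) | $c$ | holder | CA |
| (CA, CN) | $g-q$ | holder | CA |
| (C∗, SN) | $1/2$ | yielder | SN |
| (SA, C∗) | $-c-q$ | yielder | SN |
| (CN, CA) | $-g$ | yielder | SN |
| (CA, CA) | $-q$ | tie $\mathsf a$ | CA with probability $r$, otherwise SN |
| (CN, CN) | $0$ | tie $\mathsf n$ | CA with probability $r$, otherwise SN |
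| (S∗, S∗) | $0$ | tie $\mathsf z$ | CA with probability $r$, otherwise SN |

A *memory-one* strategy assigns to each outcome a probability distribution over the next intended action. It is *reactive* if it depends only on the opponent's realized action. That action already reveals whether the focal player crowdsourced, so a memory-one strategy uses at most one more bit. A *finite-memory* strategy depends on a fixed number of recent outcomes. Strategies may be stochastic unless we say otherwise.

Let $\pi(\sigma,\tau)$ be the long-run payoff per round of $\sigma$ against $\tau$. The two payoffs in a round sum to $-q$ times the number of attacks. Therefore, $\pi(\sigma,\sigma)\le0$, and zero is the social optimum.

A strategy $\sigma$ is a *Nash equilibrium* if no strategy, whatever its memory, earns more than $\pi(\sigma,\sigma)$ against it. As in Ref. [2], $\sigma$ is an *ESS* in a class of strategies if every $\tau\ne\sigma$ in the class satisfies
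$$\pi(\sigma,\sigma)>\pi(\tau,\sigma),\quad\text{or}\quad \pi(\sigma,\sigma)=\pi(\tau,\sigma)\ \text{ and }\ \pi(\sigma,\tau)>\pi(\tau,\tau).\tag{1}$$

We keep the region labels of Ref. [2]. The dilemma arises in region (A), defined by $c>0$ and $q<g$. Its subregion (K), defined by $q<\min\{g,c\}$, covers about 57% of its area. Ref. [2] found two ESSs in region (K). One is uncond-CA, which always intends CA. The other is strategy 12, which intends SA after (S∗, S∗) and CA otherwise. Both earn $-q+O(\epsilon)$.

Throughout, $d$ and $q$ are fixed before $\epsilon$ is taken to be small. Thresholds on $\epsilon$ and the constants in $O(\cdot)$ depend only on $d$ and $q$.

### Evolutionary stability and efficiency of turn taking

Table 1 defines the strategy $T$ up to the probability $r$. To specify $r$, put
$$k=\epsilon(1-\epsilon),\qquad \beta=\frac{1-kd^2}{2\,[1+(1-3k)(1-2\epsilon)]},$$
and let $s$ be the larger root of
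$$[2\beta+q(1+k)]s^2-[2\beta(1+k)+qk]s-k[\beta-q(1+k)]=0.\tag{2}$$
We set $r=(s-\epsilon)/(1-2\epsilon)$. Then $\beta=1/4+O(\epsilon)$, and both $r$ and $s$ equal $1/(1+2q)+O(\epsilon)$.

**Theorem 1.** *Let $(d,q)$ lie in region (A), and let $\epsilon>0$ be sufficiently small.*

*(i) $T$ is a Nash equilibrium, and $\pi(T,T)=-(q+\frac14)\epsilon+O(\epsilon^2)$.*

*(ii) $T$ is an ESS in the class of all memory-one strategies.*

*(iii) If a finite-memory strategy $\tau$ violates condition (1) for $\sigma=T$, then $\pi(\tau,\tau)\ge-O(\epsilon)$, uniformly in the memory length.*

Two players adopting $T$ alternate between (C∗, SN) and (SN, C∗) until an error occurs. A yielder who attacks must yield again. A yielder who tries to take the turn by playing CA starts a war of attrition. This war contains about $1/(4q)$ further rounds of mutual attack on average, each costing $q$. The deterrent therefore keeps its strength however cheap attacks become.

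Ref. [2] covers the rest of the parameter space, apart from boundary lines, by region (B), where $q>g$, and region (C), where $d>\max\{1/2,q\}$. In these regions, CN and SA, respectively, are the unique best replies to themselves in a single round with rare errors. The corresponding unconditional strategies are thus memory-one ESSs with payoff $-O(\epsilon)$. Together with Theorem 1, this gives an asymptotically optimal memory-one ESS in all three regions.

### Limits of reactive strategies

Randomization without the extra bit gives no new stable equilibrium in region (K).

**Theorem 2.** *Let $(d,q)$ lie in region (K), and let $\epsilon>0$ be sufficiently small. Exactly two reactive strategies are both Nash equilibria and ESSs in the class of stochastic reactive strategies. They are uncond-CA and strategy 12, and both earn $-q+O(\epsilon)$.*

Every memory-one ESS is a Nash equilibrium (see Methods). In particular, no reactive strategy can replace $T$ in Theorem 1 in region (K).

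### Limits of deterministic strategies

The extra bit without randomization also fails when attacks are cheap.

**Theorem 3.** *Let $q<\min\{g/5,\,c/4\}$, and let $\epsilon>0$ be sufficiently small. Every deterministic memory-one Nash equilibrium $\sigma$ has $\pi(\sigma,\sigma)=-q+O(\epsilon)$.*

## Discussion

The persistent sabotage found in Ref. [2] survives either of two enlargements of the strategy class, but not both together. For $q<\min\{g/5,c/4\}$, consider strategies that are Nash equilibria and ESSs in their own class. Their best limiting payoff is $-q$ in the stochastic reactive class and in the deterministic memory-one class. It is $0$ in the stochastic memory-one class.

Turn taking also preserves crowdsourcing. The efficient strategy 14 of Ref. [2] avoids attacks because both firms work in-house. Under $T$, the winning solution is almost always crowdsourced and undamaged.

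The restriction to memory-one mutants in Theorem 1(ii) is needed. Consider a mutant that follows $T$, except that it keeps its previous role after the first tie of a run. In the notation of Eq. (9) below, $f_0/k$, $f_1/k$, and $f_2/k$ then equal $1+W$, $1+(W+s)/2$, and $1$, up to $o(1)$, where $W=1/(4q)$. The mutant therefore invades. This is the familiar instability of mixed strategies when an asymmetry is available to settle a contest [11,12]. By Theorem 1(iii), such invaders are themselves nearly optimal.

Several questions remain open. Condition (1) tests one mutant type at a time, and we have not analyzed mixtures of mutants or attractive basins. Theorem 2 does not exclude reactive ESSs that fail to be Nash equilibria, although a memory-one mutant would invade any such strategy. We have not optimized the constants in Theorem 3.

## Methods

### Best replies

We use the standard optimality equations for average payoffs [13]. Let the opponent adopt a memory-one strategy $\sigma$, and let $h$ be a function on outcomes. Suppose that the last outcome is $o$ and the focal player intends $\alpha$. Denote by $Q(o,\alpha)$ the expected sum of the payoff and $h$ at the next outcome, and extend $Q$ linearly to mixed actions.

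Because of errors, every outcome has positive probability in every round. Hence the equations
$$\rho+h(o)=Q(o,\sigma(o))\quad\text{for all }o\tag{3}$$
have a solution, in which $\rho=\pi(\sigma,\sigma)$ and $h$ is unique up to an additive constant. Let $\mu>0$ be the stationary distribution when a memory-one strategy $\tau$ plays against $\sigma$. Averaging over $\mu$ gives
$$\pi(\tau,\sigma)-\pi(\sigma,\sigma)=\sum_o\mu(o)\,[Q(o,\tau(o))-Q(o,\sigma(o))].\tag{4}$$

It follows that $\sigma$ is a Nash equilibrium if and only if
$$Q(o,\alpha)\le\rho+h(o)\quad\text{for all }o,\alpha.\tag{5}$$
Indeed, if Eq. (5) fails, changing $\sigma$ at one outcome gives a memory-one strategy that earns more. If it holds, summing it over rounds bounds the long-run payoff of any strategy by $\rho$. In particular, every memory-one ESS is a Nash equilibrium.

For a Nash equilibrium, we call $\alpha$ *optimal* at $o$ if equality holds in Eq. (5). Every finite string of outcomes has positive frequency. Therefore, the finite-memory best replies are exactly the strategies that use only optimal actions. Note also that $Q(o,\cdot)$ depends on $o$ only through the opponent's next mixed action.

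### Turn taking is a Nash equilibrium

A player who mixes the intentions CA and SN crowdsources with some probability $u\in[\epsilon,1-\epsilon]$. This player executes CA, CN, SA, and SN with probabilities $u-k$, $k$, $k$, and $1-u-k$, respectively. For $T$, the value of $u$ is $1-\epsilon$ as holder, $\epsilon$ as yielder, and $s$ after a tie.

Let the focal player use $u$ and the opponent use $v$. Each player then attacks with probability $uv$. By Table 1, the focal player's expected payoff is
$$\left[k(g+c)+\tfrac12(1-k)\right](u-v)-quv=\tfrac12(1-kd^2)(u-v)-quv.$$
The ties $\mathsf a$, $\mathsf n$, and $\mathsf z$ occur with probabilities $(u-k)(v-k)$, $k^2$, and $(1-u)(1-v)$. Their sum is
$$t(u,v)=2uv-(1+k)(u+v)+1+2k^2.$$
The probability of becoming the holder minus that of becoming the yielder is $(1-3k)(v-u)$.

Set $h=(1-2\epsilon)\beta$ for the holder, $h=-(1-2\epsilon)\beta$ for the yielder, and $h=w$ at ties, where
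$$w=-\frac{\beta s-qk}{(1+k)s+k}=-\frac14+O(\epsilon).$$
By the definition of $\beta$, the value of $Q$ when the players use $u$ and $v$ is
$$R(u,v)=\beta(u-v)-quv+w\,t(u,v).\tag{6}$$
Put
$$\rho=-qk+w(k+2k^2)=-(q+\tfrac14)\epsilon+O(\epsilon^2).\tag{7}$$

Because $t(1-\epsilon,\epsilon)=k+2k^2$, Eq. (3) holds for the holder and the yielder. The definition of $w$ gives $R(0,s)=\rho+w$. Equation (2) is equivalent to $\beta-qs+w(2s-1-k)=0$, so
$$\frac{\partial R}{\partial u}(u,v)=(s-v)(q-2w).\tag{8}$$
Thus $R(u,s)=\rho+w$ for every $u$, and Eq. (3) also holds at ties. Since $q-2w>0$, the holder strictly prefers CA to SN, and the yielder strictly prefers SN to CA. After a tie, a player is indifferent between them.

It remains to exclude CN and SA. If the opponent works in-house, the attack decision does not affect the outcome. Otherwise, it changes the sum of the payoff and $h$ as follows, up to $O(\epsilon)$:

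- Executing CA instead of CN gains $g-q$ against CA and $g-q+1/2$ against CN.
- Executing SN instead of SA gains $c+q$ against either action.

These gains are positive in region (A). Given that the opponent crowdsources, the gains from the corresponding changes of intention differ from them by $O(\epsilon)$. The opponent always crowdsources with positive probability. Hence CA is strictly better than CN, and SN is strictly better than SA, at every outcome. This proves Eq. (5) and Theorem 1(i).

We have also identified the finite-memory best replies to $T$. They act as $T$ does when holder or yielder, and mix CA and SN after ties. A memory-one best reply is thus specified by its crowdsourcing probabilities $(v_{\mathsf a},v_{\mathsf n},v_{\mathsf z})\in[\epsilon,1-\epsilon]^3$.

### Evolutionary stability of turn taking

Only best replies can violate condition (1). For two best replies $\tau$ and $\tau'$, let $f(\tau,\tau')$ be the stationary mean of $uv$, which is the attack frequency of each player. Then $\pi(\tau,\tau')+\pi(\tau',\tau)=-2qf(\tau,\tau')$. Write $f_0=f(T,T)$, $f_1=f(T,\tau)$, and $f_2=f(\tau,\tau)$. Since $\pi(\tau,T)=\pi(T,T)=-qf_0$,
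$$\pi(T,\tau)-\pi(\tau,\tau)=q\,(f_0-2f_1+f_2).\tag{9}$$

When $T$ plays a finite-memory best reply, a non-tie is followed by a tie with probability $k+2k^2$. A tie is followed by a non-tie with probability at least
$$s(1-v)+(1-s)v\ge\eta:=\min\{s,1-s\},$$
and $\eta$ is bounded away from zero. Ties therefore have frequency $O(\epsilon)$. Since $uv=k$ after a non-tie, both $f_0$ and $f_1$ are $O(\epsilon)$. If $\tau$ violates condition (1), then $\pi(\tau,\tau)\ge\pi(T,\tau)=q(f_0-2f_1)\ge-O(\epsilon)$. This proves Theorem 1(iii).

Now let $\tau\ne T$ be a memory-one best reply. We must show that $f_0-2f_1+f_2>0$, with a threshold on $\epsilon$ that does not depend on $\tau$. As in the classical war of attrition [14], the main term is a sum of squares. The additional difficulty is that a mutant also changes the number of contests per round.

*A sum over runs of ties.* Consider nonempty words $\omega$ in the letters $\mathsf a,\mathsf n,\mathsf z$. Set $P_\tau(\mathsf a)=P_\tau(\mathsf n)=\sqrt k$ and $P_\tau(\mathsf z)=1$. If $\omega$ ends in the letter $j$, set
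$$P_\tau(\omega\mathsf a)=(v_j-k)P_\tau(\omega),\qquad P_\tau(\omega\mathsf n)=kP_\tau(\omega),\qquad P_\tau(\omega\mathsf z)=(1-v_j)P_\tau(\omega),$$
and $E_\tau(\omega)=v_jP_\tau(\omega)$.

When $\tau$ plays $\tau'$, the outcomes following a non-tie begin with $\omega$ with probability $kP_\tau(\omega)P_{\tau'}(\omega)$. Dividing the play into cycles between consecutive non-ties gives
$$f(\tau,\tau')=\frac{k\,(1+\langle E_\tau,E_{\tau'}\rangle)}{1+k\langle P_\tau,P_{\tau'}\rangle},\tag{10}$$
where inner products are sums over all words. The sums converge because a cycle has finite mean length.

Call $P_T(\omega)P_\tau(\omega)$ the *weight* of $\omega$. By the exit probability above, a word and all its extensions together weigh at most $1/\eta$ times the word itself. Thus $\langle P_T,P_\tau\rangle$, $\|P_T\|$, and $\|E_T\|$ are $O(1)$.

Put $D=P_\tau-P_T$ and $F=E_\tau-E_T$. The one-letter words show that $F\ne0$. Moreover,
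$$F(\omega)=D(\omega\mathsf a)+D(\omega\mathsf n)=D(\omega)-D(\omega\mathsf z),\tag{11}$$
so $\|F\|\le\sqrt2\,\|D\|$.

Let $\ell_0,\ell_1,\ell_2\ge1$ be the denominators of $f_0,f_1,f_2$ in Eq. (10), and let $m=\langle P_T,D\rangle$. Then
$$\ell_0f_0-2\ell_1f_1+\ell_2f_2=k\|F\|^2,\qquad \ell_1-\ell_0=km,\qquad \ell_2-\ell_1=k(\|D\|^2+m).$$
Also, $\ell_1(f_1-f_0)=k\langle E_T,F\rangle-kf_0m$. Hence $|m|\le O(1)\|D\|$ and $|f_1-f_0|\le O(\epsilon)\|D\|$. We obtain
$$\begin{aligned}\frac{\ell_2}{k}(f_0-2f_1+f_2)&=\|F\|^2+(f_0-2f_1)\|D\|^2-2(f_1-f_0)m\\&\ge\|F\|^2-O(\epsilon)\|D\|^2.\end{aligned}\tag{12}$$

*Case 1: $v_{\mathsf z}\ge\epsilon^{1/3}$.* If $\omega$ ends in $\mathsf z$, then
$$s\,v_{\mathsf z}D(\omega)=F(\omega\mathsf z)+(s+v_{\mathsf z}-1)F(\omega),$$
because the same identity holds separately for $(P_\tau,E_\tau)$ and $(P_T,E_T)$. The restriction of $D$ to such words therefore has norm at most $2\|F\|/(sv_{\mathsf z})$. Equation (11) then gives $\|D\|\le3\|F\|/(sv_{\mathsf z})$. The right-hand side of Eq. (12) is at least $(1-O(\epsilon^{1/3}))\|F\|^2>0$.

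*Case 2: $v_{\mathsf z}<\epsilon^{1/3}$.* We estimate the three frequencies separately. First, $\|E_T\|^2=s^2(1+2k)/(1-t(s,s))$, so
$$f_0/k=1+\frac1{4q}+O(\epsilon).$$

Second, the words $\mathsf z^i$ contribute at most $v_{\mathsf z}/\eta$ to $\langle E_T,E_\tau\rangle$. Every other word begins with $\mathsf z^i\mathsf a$ or $\mathsf z^i\mathsf n$ for some $i\ge0$. These prefixes have total weight at most $2k+v_{\mathsf z}/\eta$. Therefore,
$$f_1/k\le1+O(\epsilon^{1/3}).$$

Third, let $\tau$ play itself. Let $\mu_0$ be the frequency of non-ties and $\mu_j$ that of tie $j$, and put $M=k\mu_0+\mu_{\mathsf a}+\mu_{\mathsf n}$. Stationarity and $v_j\ge k$ give
$$\mu_{\mathsf a}+\mu_{\mathsf n}=2k^2\mu_0+\sum_j\mu_j[(v_j-k)^2+k^2]\le2k^2+\sum_j\mu_jv_j^2.$$
Since $f_2=k\mu_0+\sum_j\mu_jv_j^2$, we have $f_2\ge M-2k^2$.

The flow into $\mathsf z$ from other outcomes is at most $M$. The flow out of $\mathsf z$ is $[1-(1-v_{\mathsf z})^2]\mu_{\mathsf z}\ge2k\mu_{\mathsf z}$. Thus $M\ge2k\mu_{\mathsf z}$. The definition of $M$ also gives $M\ge k(1-\mu_{\mathsf z})$. Together these imply $M\ge2k/3$, and so
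$$f_2/k\ge\tfrac23-2k.$$

Combining the three estimates,
$$\frac{f_0-2f_1+f_2}{k}\ge\frac1{4q}-\frac13-O(\epsilon^{1/3})>0,$$
because $q<g<3/8$ in region (A). This proves Theorem 1(ii). ∎

### Stochastic reactive strategies

Let $\sigma$ be a reactive Nash equilibrium that is an ESS among reactive strategies, with $(d,q)$ in region (K). Write $\sigma(\theta)$ for its response to the opponent's realized action $\theta$.

*Step 1: $\sigma$ ignores attacks.* The argument is related to the purification argument of Ref. [15], which removes dependence on information that the other players do not use.

Let $\{\theta,\theta'\}$ be $\{\mathrm{CA},\mathrm{CN}\}$ or $\{\mathrm{SA},\mathrm{SN}\}$. Against a reactive opponent, $Q(o,\cdot)$ depends only on the focal player's own realized action. The observations $\theta$ and $\theta'$ are compatible with the same own actions. Hence every action used by $\sigma(\theta)$ or $\sigma(\theta')$ is optimal after both observations.

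For $\lambda\in[0,1]$, let $\tau_\lambda$ answer both observations with $\lambda\sigma(\theta)+(1-\lambda)\sigma(\theta')$ and agree with $\sigma$ otherwise. Then $\tau_\lambda$ is a best reply to $\sigma$.

Apply Eq. (4) with $\tau_\lambda$ as the opponent. This opponent uses the same mixed action at all outcomes where the focal player observes $\theta$ or $\theta'$. Its function $Q$ is therefore a single linear function $Q_\lambda$ at these outcomes, and
$$\pi(\sigma,\tau_\lambda)-\pi(\tau_\lambda,\tau_\lambda)=[(1-\lambda)p_\lambda-\lambda p'_\lambda]\,[Q_\lambda(\sigma(\theta))-Q_\lambda(\sigma(\theta'))].$$
Here $p_\lambda,p'_\lambda>0$ are the frequencies with which $\sigma$ observes $\theta$ and $\theta'$.

The first factor is continuous in $\lambda$, positive at $0$, and negative at $1$. At a zero of this factor, $\tau_\lambda$ violates condition (1), so it must equal $\sigma$. Thus $\sigma(\theta)=\sigma(\theta')$.

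*Step 2: reduction to two actions.* By Step 1 and Eq. (3), $h$ depends only on who crowdsourced. We label the cases CC, CS, SC, and SS, with the focal player first, and normalize $h_{CC}=0$. Attacking a crowdsourcing opponent gains $g-q>0$ or $d-q>0$ and leaves $h$ unchanged. Hence $\sigma$ intends only CA and SA.

Put $c'=1/2-(1-\epsilon)d$ and $q'=(1-\epsilon)q$. Suppose that the focal player and the opponent work in-house with probabilities $x$ and $y$, respectively, both in $[\epsilon,1-\epsilon]$. The expected payoff is $-q'+(c'+q')y-c'x$, and the derivative of $Q$ with respect to $x$ is
$$\Delta(y)=-c'+(1-y)h_{SC}+y(h_{SS}-h_{CS}).$$
Let $x_{CC},x_{CS},x_{SC},x_{SS}$ be the in-house probabilities of $\sigma$.

Suppose that $\epsilon<x_{CC}<1-\epsilon$. For small $\delta>0$, consider the mutant that uses $x_{CC}+\epsilon\delta$ after observing CA and $x_{CC}-(1-\epsilon)\delta$ after observing CN. The players' attack errors are independent of each other and of the crowdsourcing decisions made so far. The mutant merely uses the opponent's error as a coin. The sequence of crowdsourcing decisions thus has the same law in all pairings of $\sigma$ and the mutant. All four payoffs in condition (1) coincide, which is a contradiction.

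Suppose that $x_{CC}=1-\epsilon$. Against uncond-CA, $\sigma$ then crowdsources in at most a fraction $1/2+O(\epsilon)$ of the rounds. Uncond-CA earns at least $(c-q)/2-O(\epsilon)>0\ge\rho$, which is again a contradiction.

We conclude that $x_{CC}=\epsilon$, and hence $\Delta(\epsilon)\le0$.

*Step 3: the two candidates.* Consider any strategy of this reduced form with $x_{CC}=\epsilon$ and $x_{CS}=x_{SC}$. Then $h_{CS}=h_{SC}=:h_X$. By Eq. (3), at an outcome after which both players use $y$,
$$h=\Phi(y)-\Phi(\epsilon),\qquad\text{where }\ \Phi(y)=q'y+2y(1-y)h_X+y^2h_{SS},\tag{13}$$
and $\rho=-q'+\Phi(\epsilon)$.

For uncond-CA, $h=0$ and $\Delta=-c'<0$. For strategy 12, $h_X=0$ and $h_{SS}=(1-2\epsilon)q'/(2\epsilon)$, so $\Delta(\epsilon)<0<\Delta(1-\epsilon)$. Each strategy is therefore the unique memory-one best reply to itself. Both are Nash equilibria and ESSs, with $\rho=-q+O(\epsilon)$.

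A Nash equilibrium that is a best reply to $\sigma$ violates condition (1). It therefore suffices to show that one of the two candidates is a best reply to $\sigma$.

*Step 4: one candidate is a best reply.* If $\Delta(1-\epsilon)\le0$, then $\Delta\le0$ on $[\epsilon,1-\epsilon]$, and uncond-CA is a best reply.

Otherwise, $\Delta$ is strictly increasing and has a zero $y^*\in[\epsilon,1-\epsilon)$. The probabilities $x_{CS}$ and $x_{SC}$ are optimal against each other. If either exceeds $y^*$, both equal $1-\epsilon$.

Suppose that this happens. Equation (13) gives $h_X=(1-2\epsilon)(q'+h_{SS})$. The slope $h_{SS}-2h_X$ of $\Delta$ is positive, which forces $h_{SS}<0$ for $\epsilon<1/4$. Then
$$\Delta(1-\epsilon)=-c'-(1-2\epsilon)^2q'+(3\epsilon-4\epsilon^2)h_{SS}<0,$$
which is a contradiction.

Hence $x_{CS},x_{SC}\le y^*$, and CA is optimal after CC, CS, and SC. After SS, either CA or SA is optimal. Accordingly, uncond-CA or strategy 12 is a best reply to $\sigma$. This proves Theorem 2. ∎

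### Deterministic memory-one strategies

Let $G=\min\{g-q,c\}$. The hypothesis of Theorem 3 says that $G>4q$. Let $\sigma$ be a deterministic memory-one Nash equilibrium, and normalize $\min h=0$. Recall that $\rho\le0$ and that all payoffs lie in $[-1,1]$.

We call (CA, CN), (C∗, SA), and (C∗, SN) *favorable*; each pays at least $G$. We call their mirror images, obtained by exchanging the players, *unfavorable*.

If the opponent does not intend CA after $o$, then intending CA earns at least $G-O(\epsilon)$. Equation (5) gives $h(o)\ge G-O(\epsilon)>0$. The opponent therefore intends CA at any outcome where $h=0$. Applying Eq. (5) there gives
$$\rho\ge-q+O(\epsilon)+\sum_o\nu(o)h(o),\tag{14}$$
where $\nu$ is the distribution of the outcome when both players intend CA.

If $\sigma$ did not intend CA after (CA, CA), Eq. (14) would give $\rho\ge G-q-O(\epsilon)>0$. Thus it does. Since $h(o)=\max_\alpha Q(o,\alpha)-\rho$ depends only on the opponent's intention, $h(\mathrm{CA},\mathrm{CA})=0$. By Eq. (3), equality holds in Eq. (14).

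Next we bound $h$. After (CA, CA), Eq. (5) shows that the expected next value of $h$ is at most $1$ for every intention. With a suitable intention, each unfavorable outcome is reached with probability at least $(1-\epsilon)^4$. Hence $h\le2$ at unfavorable outcomes.

Every outcome except (C∗, SN) can be reached with probability at least $\epsilon(1-\epsilon)^3$, so $h=O(1/\epsilon)$ at these outcomes. Play leaves (C∗, SN) with probability at least $\epsilon$ per round, so Eq. (3) gives $h=O(1/\epsilon)$ there as well. Consequently,
$$h(o)=h(o')+O(1)\tag{15}$$
whenever $o'$ follows $o$ in the absence of errors.

Let $o$ be (CA, CN) or (C∗, SA). We claim that $h(o)=O(1)$. Follow the error-free path from $o$. Every outcome on it is first reached within eight steps. There are three possibilities.

- The path reaches an unfavorable outcome. The claim then follows from Eq. (15).
- The path reaches a tie. The path from the mirror image $\bar o$ reaches the same tie. Since $\bar o$ is unfavorable, $h(o)=h(\bar o)+O(1)=O(1)$.
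- The path contains only favorable outcomes. By Eq. (3), the minimum $H$ of $h$ along it satisfies $H\ge G-O(\epsilon)+(1-4\epsilon)H$. Thus $\epsilon h(o)\ge G/4-O(\epsilon)$. Since $\nu(o)\ge\epsilon(1-\epsilon)^3$, Eq. (14) gives $\rho\ge G/4-q-O(\epsilon)>0$, which is impossible.

Thus $h=O(1)$ at the four outcomes produced by a single error when both players intend CA. These outcomes have $\nu=O(\epsilon)$. The other four outcomes different from (CA, CA) have $\nu=O(\epsilon^2)$ and $h=O(1/\epsilon)$. Equality in Eq. (14) now gives $\rho=-q+O(\epsilon)$. This proves Theorem 3. ∎
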